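# QUANTUM VERTEX SEPARATORS: THE MIN-CUT PROBLEM OVER THE COMPLETELY POSITIVE SEMIDEFINITE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-cut problem asks for a partition of an $n$-vertex graph into sets of sizes $m_1\le m_2$ and $m_3$ with the fewest edges between the first two. Povh and Rendl wrote it as a linear program over the completely positive cone. We ask what the value zero still certifies when this cone is enlarged to the completely positive semidefinite cone. For fixed $\eta>0$, it implies that deleting $O(m_3\sqrt{\log n})$ vertices leaves components of size at most $(1+\eta)m_2$. The bound is $O(m_3\sqrt d)$ if zero is attained with Gram factors of order $d$, and $O(m_3)$ if the graph excludes a fixed minor. We then construct graphs in which any two disjoint sets of $\delta n$ vertices are joined by an edge, although zero is attained with factors of order $d$ whenever $m_3\ge C\log(1/\delta)\,n/\sqrt d$. Hence for $\eta<1$ the factor $\sqrt d$ is optimal, and the worst loss in terms of $n$ has order between $(\log n/\log\log n)^{1/4}$ and $(\log n)^{1/2}$. The resulting lower bound on the bandwidth can be $o(n)$ when the bandwidth is $(1-o(1))n$.

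**Key words.** completely positive semidefinite cone, copositive programming, vertex separator problem, bandwidth problem, quantum graph parameters

**AMS subject classifications.** 90C22, 90C27, 05C50, 81P45

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with weighted adjacency matrix $(a_{uv})$, where $a_{uv}>0$ on edges and $a_{uv}=0$ otherwise. Let $m=(m_1,m_2,m_3)$ be nonnegative integers with sum $n$ and $1\le m_1\le m_2$. The min-cut problem is

$$(\mathrm{MCP})\qquad OPT_{MC}=\min\Big\{\sum_{u\in S_1,\,v\in S_2}a_{uv}\ :\ (S_1,S_2,S_3)\text{ partitions }V,\ |S_i|=m_i\Big\}.$$

Its applications depend mainly on whether this value is zero. If it is, then $S_3$ is a vertex separator. If it is not, then the bandwidth of $G$ exceeds $m_3$ [10].

Povh and Rendl [19] expressed $OPT_{MC}$ as the value of a linear program over the completely positive cone $\mathcal C^*_{3n}$, and proposed to obtain lower bounds by enlarging the cone. They showed that the positive semidefinite cone gives the spectral bound of Helmberg et al. [10], and that the doubly nonnegative cone $\mathcal K_0$ does much better on small examples. Semidefinite bounds of this kind were developed further in [7, 16, 21].

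A natural cone has since been found between $\mathcal C^*_{3n}$ and $\mathcal K_0$. The *completely positive semidefinite cone* $\mathcal{CS}_{3n}$ of Laurent and Piovesan [15] consists of the Gram matrices of positive semidefinite matrices of any order. In this paper we put it into the program of Povh and Rendl and ask: *if the optimal value is zero, must the graph have a small separator?* Our results are as follows.

(i) The constraints of [19] force the Gram factors to come from projections. The feasible set is the convex hull of what we call quantum partitions, and solutions of value zero come from quantum separators; see section 2.

(ii) If the value is zero, then $G$ has a separator whose removal leaves components of size at most $(1+\eta)m_2$. For fixed $\eta$, its size exceeds $m_3$ by a factor $O(\sqrt{\log n})$. The factor is $O(\sqrt d)$ for a quantum separator of dimension $d$, and $O(1)$ if a fixed minor is excluded. This is Theorem 2, proved in section 4.

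(iii) No constant factor is possible in general. There are graphs with quantum separators of size $o(n)$ in which any two disjoint sets of linear size are joined by an edge. This is Theorem 3, our main result, proved in section 5. It shows that the order $\sqrt d$ in (ii) is exact. Section 6 gives the consequences for separators and bandwidth.

We know of no earlier study of the MCP over this cone. The closest work concerns quantum stability and chromatic numbers [15, 17] and quantum isomorphism [2]. For the chromatic number, the ratio of the classical to the quantum value is bounded in terms of the dimension [3], and Ciardo [6] derived an unbounded gap for three colours from a conjecture on nonlocal games. Our separation concerns a different parameter and is unconditional. On the classical side, Feige, Hajiaghayi, and Lee [9] showed that a semidefinite relaxation of vertex separators with triangle inequalities has gap $\Theta(\sqrt{\log n})$. Their gap examples supply vectors, whereas we need positive semidefinite matrices whose products vanish exactly. Our bounds in (ii) for general and minor-free graphs adapt the methods of [1, 9]. The new point there is that projections satisfy a path inequality which can replace the triangle inequalities.

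**1.1. Notation.** For a matrix of order $d$ we write $\tau(X)=\operatorname{trace}(X)/d$, $\|X\|_1=\tau((X^*X)^{1/2})$, and $\|X\|_2=\tau(X^*X)^{1/2}$. Thus $\|X\|_1\le\|X\|_2$. The Euclidean and the (unnormalized) Frobenius norm are both written $|\cdot|$. Projections are orthogonal, $E_{pq}=e_pe_q^T$, logarithms are natural, and $\lfloor\cdot\rceil$ is entrywise rounding to the nearest integer.

The cone $\mathcal{CS}_N$ consists of the matrices $(\operatorname{trace}X_aX_b)_{a,b\le N}$, where the *factors* $X_a\succeq0$ are Hermitian of a common order. Real factors give the same cone. A matrix $Y$ of order $3n$ is split into $n\times n$ blocks $Y^{ij}$, $1\le i,j\le3$.

## 2. The MCP over the completely positive semidefinite cone

In block form, the constraints (10)–(13) of [19] read as follows, for all $i,j\in\{1,2,3\}$ and $v\in V$:

$$\operatorname{trace}Y^{ii}=m_i,\qquad \operatorname{trace}Y^{ij}=0\quad(i\ne j),\tag{1}$$

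$$\sum_{k,l}Y^{kl}_{vv}=1,\qquad \sum_{u}\sum_lY^{il}_{uv}=m_i,\qquad \sum_{u,w}Y^{ij}_{uw}=m_im_j.\tag{2}$$

For a cone $\mathcal K$ put

$$OPT_{\mathcal K}=\inf\Big\{\sum_{u,v}a_{uv}Y^{12}_{uv}\ :\ Y\in\mathcal K\text{ satisfies (1), (2)}\Big\}.$$

By [19, Corollary 2], the choice $\mathcal K=\mathcal C^*_{3n}$ gives $OPT_{MC}$. We write $OPT_{CS}$ for the choice $\mathcal K=\mathcal{CS}_{3n}$, so that $OPT_{\mathcal K_0}\le OPT_{CS}\le OPT_{MC}$.

A *quantum partition* with sizes $m$ and dimension $d$ is a family $P=(P_{v,i})$ of projections of order $d$ such that

$$\sum_{i=1}^3P_{v,i}=I\quad(v\in V),\qquad \sum_{v\in V}P_{v,i}=m_iI\quad(i=1,2,3).$$

It is a *quantum separator* if $P_{u,1}P_{v,2}=0$ for every ordered pair of adjacent vertices. For $d=1$ these are ordinary partitions and separators. Define $Y(P)$ by $Y(P)^{ij}_{uv}=\tau(P_{u,i}P_{v,j})$.

The next theorem is the counterpart of [19, Theorem 1]. Its proof combines the Cauchy–Schwarz argument used there with the passage to projections familiar from quantum colourings [15, 17].

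**Theorem 1.** *For every quantum partition $P$ with sizes $m$, the matrix $Y(P)$ lies in $\mathcal{CS}_{3n}$ and satisfies* (1), (2). *Conversely, if $Y\in\mathcal{CS}_{3n}$ satisfies* (1), (2) *and has factors of order $d$, then $Y$ is a convex combination of such matrices $Y(P)$, with each $P$ of dimension at most $d$.*

*Proof.* Projections that sum to $I$ are mutually orthogonal, and the first statement follows.

For the converse, let $X_{v,i}$ be the factors of $Y$, and put $K_v=\sum_iX_{v,i}$ and $L_i=\sum_vX_{v,i}$. By (2),
$$|L_i-m_iK_v|^2=m_i^2-2m_i^2+m_i^2=0.$$
As $m_1\ge1$, all $K_v$ equal one matrix $K$, with $\operatorname{trace}K^2=1$ and $L_i=m_iK$.

For $i\ne j$, the nonnegative numbers $\operatorname{trace}X_{v,i}X_{v,j}$ sum to zero by (1), so $X_{v,i}X_{v,j}=0$. Therefore $KX_{v,i}=X_{v,i}^2=X_{v,i}K$. All factors thus preserve the eigenspaces of $K$ and vanish on its kernel. On an eigenspace with eigenvalue $\lambda>0$ and dimension $d_\lambda$, the matrices $X_{v,i}/\lambda$ form a quantum partition $P^\lambda$. Finally $Y=\sum_\lambda\lambda^2d_\lambda Y(P^\lambda)$ and $\sum_\lambda\lambda^2d_\lambda=1$. ∎

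In particular, the value zero is attained if and only if $G$ has a quantum separator with sizes $m$.

**Remark 1.** Let $G$ consist of three disjoint edges and let $m=(3,3,0)$, so that $OPT_{MC}=1$. Assign to the edges three equiangular lines in $\mathbb R^2$. Let $P_{v,1}$ project onto the line of the edge containing $v$, and let $P_{v,2}=I-P_{v,1}$. This is a quantum separator, so the relaxation is not exact. It misses only a parity obstruction here, which is why we allow some imbalance below.

## 3. Quantum and classical separators

We first show how much a zero value certifies.

**Theorem 2.** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. If $OPT_{CS}=0$, then there is a set $S\subseteq V$ with*
$$|S|\le C_\eta\,\Gamma\,m_3$$
*such that every component of $G-S$ has at most $(1+\eta)m_2$ vertices. One may take*

(a) *$\Gamma=\sqrt d$, if $G$ has a quantum separator with sizes $m$ and dimension $d$;*

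(b) *$\Gamma=\Gamma_h$, a constant depending only on $h$, if $G$ has no $K_h$ minor;*

(c) *$\Gamma=\sqrt{\log n}$, in all cases.*

The main result goes in the opposite direction.

**Theorem 3.** *There is an absolute constant $C$ such that for every $\delta\in(0,\frac12)$ and every integer $d\ge C/\delta$ there is an unweighted graph $G$ on $n$ vertices, $2^d\le n\le\exp(C\delta^{-1}d^2\log d)$, with these properties.*

(a) *Any two disjoint sets of at least $\delta n$ vertices each are joined by an edge.*

(b) *For every $m$ with $m_3\ge C\log(1/\delta)\,n/\sqrt d$, the graph has a real quantum separator with sizes $m$ and dimension $d$.*

(c) *Every degree is at most $n/d^2$.*

We outline the construction. The condition $P_{u,1}P_{v,2}=0$ says that one subspace lies in another. Such incidences are destroyed by small perturbations, so one cannot simply take a net in a continuous example. We represent subspaces by columns of integer matrices instead. A vertex will be a *flat*: the set of perturbations of one integer matrix by matrices with prescribed low-dimensional row and column spaces. Two flats are adjacent if they meet. Property (b) is then linear algebra. Property (a) requires a random flat of rank $O(\sqrt d)$ that is likely to meet any given large set of integer matrices. We obtain it first for real matrices and then transfer it to the lattice.

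## 4. Proof of Theorem 2

If $m_3>\eta m_2/2$, then $n\le(1+4/\eta)m_3$ and we take $S=V$. So assume $m_3\le\eta m_2/2$. Call $T\subseteq V$ *large* if $|T|>(1+\eta)m_2$. A large set has more than $n/2$ vertices.

**4.1. A path inequality.** In case (a), let $Y=Y(P)$ for the given quantum separator. Otherwise let $Y$ be a limit of feasible matrices in $\mathcal{CS}_{3n}$ whose objective values tend to zero. Such a limit exists because feasible matrices are positive semidefinite with trace $n$. In all cases $Y^{12}_{uv}=0$ for adjacent $u,v$.

Let $x_v$ be real vectors with Gram matrix $Y^{11}$, and put $c_v=Y^{33}_{vv}$. Then $|x_v|\le1$ and $\sum_vc_v=m_3$. Give each edge $uv$ the length $c_u+c_v$, and let $\operatorname{dist}$ be the shortest path distance, possibly infinite. Put $\beta=\eta/8$, and call a pair $(u,v)$ *far* if $|x_u-x_v|^2\ge\beta$.

**Lemma 4.** *We have $|x_u-x_v|^2\le\min\{1,\operatorname{dist}(u,v)\}$ for all $u,v$. Every large set $T$ contains at least $\beta|T|^2$ ordered far pairs.*

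*Proof.* Consider first an arbitrary quantum partition $P$ with sizes $m$. Write $P_v=P_{v,1}$, and define $x_v,c_v$ from $Y(P)$. The eigenvalues of $P_u-P_v$ lie in $[-1,1]$, so
$$|x_u-x_v|^2=\|P_u-P_v\|_2^2\le\|P_u-P_v\|_1\le1.$$

Let $Q=I-P_{v,2}=P_v+P_{v,3}$. From $P_u-QP_uQ=P_{v,2}P_u+QP_uP_{v,2}$ we get $\|P_u-QP_uQ\|_1\le2\,\tau(P_uP_{v,2})^{1/2}$. Also $QP_uQ-P_v\preceq P_{v,3}$. Hence every projection $\Pi$ satisfies
$$\tau\big(\Pi(P_u-P_v)\big)\le c_v+2\,\tau(P_uP_{v,2})^{1/2}.$$
This bounds the positive part of $P_u-P_v$, and exchanging $u$ and $v$ bounds the negative part. For any vertices $v_0,\dots,v_k$, the triangle inequality for $\|\cdot\|_1$ now gives, with $Y=Y(P)$,

$$|x_{v_0}-x_{v_k}|^2\le\sum_{l=1}^k\Big(c_{v_{l-1}}+c_{v_l}+2\sqrt{Y^{12}_{v_{l-1}v_l}}+2\sqrt{Y^{12}_{v_lv_{l-1}}}\Big).\tag{3}$$

Next let $T$ be large and $\bar P=|T|^{-1}\sum_{v\in T}P_v$. Then $\bar P\preceq\frac{m_1}{|T|}I$ and $I-\bar P\preceq\frac{m_2+m_3}{|T|}I$. So the eigenvalues of $\bar P$ lie in $[\eta/4,1-\eta/4]$, and

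$$\frac1{|T|^2}\sum_{u,v\in T}|x_u-x_v|^2=2\,\tau(\bar P-\bar P^2)\ge2\beta.\tag{4}$$

The inequalities (3), (4), and $|x_u-x_v|^2\le1$ are closed convex conditions on $Y$. By Theorem 1 they hold for the matrix $Y$ fixed above. For that matrix the square roots in (3) vanish along paths, which proves the first claim. The second follows from (4), since each term there is at most 1. ∎

**4.2. Rounding by intervals.** Fix a large set $T$. A real function $p$ on $V$ is *$(\kappa,\Delta)$-split* if for some $t$ each of the sets $\{v\in T:p_v\le t\}$ and $\{v\in T:p_v\ge t+\Delta\}$ has at least $\kappa|T|$ elements. From now on $\kappa=\beta/2592$.

**Lemma 5.** *Let $\Delta>0$, and let $p$ be a random function with $\Pr(|p_u-p_v|\ge\Delta)\ge1/324$ for every far pair. Then $p$ is $(\kappa,\Delta)$-split with probability at least $4\kappa$.*

*Proof.* The expected proportion of ordered pairs in $T$ with $|p_u-p_v|\ge\Delta$ is at least $8\kappa$. So with probability at least $4\kappa$ the proportion is at least $4\kappa$. In that event let $t_-$ and $t_+$ be the $\lceil\kappa|T|\rceil$th smallest and largest values of $p$ on $T$. Fewer than $2\kappa|T|$ vertices of $T$ have values outside $[t_-,t_+]$, and they occur in fewer than $4\kappa|T|^2$ pairs. Hence $t_+-t_-\ge\Delta$. ∎

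**Lemma 6.** *In each case of Theorem* 2 *there are $\Delta>0$, closed intervals $I_v$, and points $p_v\in I_v$ such that the intervals of adjacent vertices meet, $p$ is $(\kappa/2,\Delta)$-split, and the total length of the intervals is $O_\eta(\Gamma m_3\Delta)$.*

*Proof.* (a) Let $\psi\in\mathbb C^d$ be a standard complex Gaussian vector. Put
$$p_v=\psi^*P_{v,1}\psi,\qquad I_v=[\,p_v,\ p_v+\psi^*P_{v,3}\psi\,].$$
For adjacent vertices we have $P_{u,1}\preceq P_{v,1}+P_{v,3}$ and the same with $u,v$ exchanged, so their intervals meet. The total length is $m_3|\psi|^2$.

For a far pair, $W=p_u-p_v$ has variance $\operatorname{trace}(P_{u,1}-P_{v,1})^2\ge\beta d$. As a quadratic polynomial in Gaussian variables, it satisfies $\mathbb EW^4\le81(\mathbb EW^2)^2$ [11, Chapter 5]. The Paley–Zygmund inequality gives $|W|\ge\Delta:=\sqrt{\beta d/2}$ with probability at least $1/324$. Moreover $\Pr(|\psi|^2>d/(2\kappa))\le2\kappa$. By Lemma 5, some $\psi$ with $|\psi|^2\le d/(2\kappa)$ makes $p$ $(\kappa,\Delta)$-split.

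In the other two cases it suffices to find a $(\kappa/2,\Delta)$-split function $p$ that is 1-Lipschitz for $\operatorname{dist}$, with $1/\Delta=O_\eta(\Gamma)$. The intervals $[p_v-c_v,p_v+c_v]$ then meet along edges and have total length $2m_3$.

(b) We use the decomposition theorem of Klein, Plotkin, and Rao [14] in its probabilistic form (see [8]). There is a constant $\Gamma_h\ge1$ such that, for every $K_h$-minor-free graph with nonnegative edge lengths and every $D>0$, there is a random partition of the vertices with two properties. Vertices in the same class are at distance at most $D$. Each vertex, with probability at least $1/2$, is at distance at least $D/\Gamma_h$ from all other classes.

Take $D=\beta/2$ and $\Delta=D/\Gamma_h$. As in [20], give each class $B$ an independent fair bit $\epsilon_B$, and put $p_v=\epsilon_B\min\{\Delta,\operatorname{dist}(v,V\setminus B)\}$ for $v\in B$. This function is 1-Lipschitz. By Lemma 4, the vertices of a far pair lie in different classes, so $p_u=\Delta$ and $p_v=0$ with probability at least $1/8$. Lemma 5 applies.

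(c) We use the chaining argument of Arora, Rao, and Vazirani [1], in the form given by Barak and Steurer [4]. We include it because we have only Lemma 4 in place of the triangle inequalities.

Suppose that any two subsets of $T$ of size at least $\kappa|T|/2$ are at distance at most $\Delta$. Let $g$ be a standard Gaussian vector. Join $u,v\in T$ if $\operatorname{dist}(u,v)\le\Delta$ and $|\langle g,x_u-x_v\rangle|\ge\sqrt\beta$. Choose a maximal matching $\mathcal M$ in this graph by a fixed rule, and orient its edges in the direction of increasing $\langle g,x_v\rangle$. Replacing $g$ by $-g$ reverses $\mathcal M$. So each $v$ has the same probability $\pi_v$ of being a tail as of being a head.

By Lemma 5, the function $\langle g,x_v\rangle$ is $(\kappa,\sqrt\beta)$-split with probability at least $4\kappa$. In that event $|\mathcal M|\ge\kappa|T|/4$, since otherwise the unmatched low and high vertices would supply another edge. Thus $\mathbb E|\mathcal M|\ge\kappa^2|T|$.

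Define
$$Z_v^k=\max\{\langle g,x_w-x_v\rangle:\operatorname{dist}(v,w)\le k\Delta\}.$$
We have $0\le\mathbb EZ_v^k\le\sqrt{2\log n}$. By Lemma 4, $Z_v^k$ is a $\sqrt{k\Delta}$-Lipschitz function of $g$, so the Gaussian Poincaré inequality bounds its variance by $k\Delta$. For each arc $(u,v)$ of $\mathcal M$ we have $Z_u^{k+1}\ge Z_v^k+\sqrt\beta$. Sum over $\mathcal M$ and take expectations. Since the covariance of a variable with an indicator is at most the standard deviation of that variable in absolute value, we get
$$\sum_{v\in T}\pi_v\big(\mathbb EZ_v^{k+1}-\mathbb EZ_v^k\big)\ge|T|\Big(\omega-2\sqrt{(k+1)\Delta}\Big),\qquad\omega=\kappa^2\sqrt\beta.$$
Summing over $0\le k<K:=\lfloor\omega^2/(16\Delta)\rfloor$ yields $\sqrt{2\log n}\ge K\omega/2$.

This is false for $\Delta=c_\eta/\sqrt{\log n}$ with $c_\eta>0$ small enough. For this $\Delta$ there are therefore sets $T_1,T_2\subseteq T$ of size at least $\kappa|T|/2$ at distance more than $\Delta$. Take $p_v=\min\{\Delta,\operatorname{dist}(v,T_1)\}$. ∎

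*Proof of Theorem* 2. Start with $S=\emptyset$. The graph $G-S$ has at most one large component. If it has one, call it $T$ and apply Lemma 6, with splitting level $t$. By averaging, some point of $(t,t+\Delta)$ lies in only $O_\eta(\Gamma m_3)$ intervals. Add the corresponding vertices to $S$.

The intervals of each remaining component lie on one side of this point. So every component inside $T$ now has at most $(1-\kappa/2)|T|$ vertices. Large sets have more than $n/2$ vertices, so the process stops after $O(1/\kappa)$ rounds. ∎

## 5. Proof of Theorem 3

The notation of section 4 is no longer needed. We fix the parameters

$$\theta=\frac\delta{10},\qquad r=\Big\lceil160\sqrt d\log\frac1\theta\Big\rceil,\qquad s=\Big\lceil5\log\frac{300}\theta\Big\rceil,\qquad\rho=2r+s,$$

$$J=\Big\lceil\frac{300}\theta\Big\rceil,\qquad b=d^8,\qquad\nu=b^{J+2},\qquad Q=b\nu^2,\qquad\sigma=\nu^3=Qb^{J+1}.$$

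Then $\rho=O(\sqrt d\log(1/\delta))$. We take $C$ so large that $d\ge C/\delta$ implies $\theta\ge100/d$ and $2\rho<d$.

**5.1. Low-rank perturbations of Gaussian matrices.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d\times d}$, and let $X$ have law $\gamma$. Independently, let $u$ be a uniform unit vector and $g$ a standard Gaussian vector in $\mathbb R^d$. The map
$$\Psi(y)=(I-uu^T)y+ug^T$$
resamples one row of $y$ in a random orthonormal basis. If the basis were fixed, a set such as $\{y_{11}>0\}$ would be entered with probability of order only $1/d$. The random basis raises this to order $1/\sqrt d$. Related ideas appear in the sampling theorem of Klartag and Regev [13] and in the theorem on random restrictions of Mossel, O'Donnell, and Oleszkiewicz [18].

**Lemma 7.** *For every Borel set $F\subseteq\mathbb R^{d\times d}$,*
$$\Pr\big(X\notin F,\ \Psi(X)\in F\big)\ge\frac{\gamma(F)(1-\gamma(F))}{10\sqrt d}.$$

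*Proof.* Let $f=1_F=\sum_{j\ge0}f_j$ be the decomposition by Hermite degree. The functions of degree $j$ can be identified with the symmetric tensors in $(\mathbb R^d\otimes\mathbb R^d)^{\otimes j}$. For fixed $u$, averaging over $g$ is conditional expectation given $(I-uu^T)X$. It acts on degree $j$ as $((I-uu^T)\otimes I)^{\otimes j}$ [11, Chapter 4]. We claim that on $(\mathbb R^d)^{\otimes j}$

$$I-\mathbb E\,(I-uu^T)^{\otimes j}\succeq\frac j{2d+3j}\,I.\tag{5}$$

Let $N=\sum_{a=1}^j(uu^T)_a$, where subscripts indicate the tensor factors acted on. Then $(I-uu^T)^{\otimes j}$ is the projection onto $\ker N$. Consequently
$$I-(I-uu^T)^{\otimes j}\succeq2\lambda N-\lambda^2N^2\qquad(\lambda\in\mathbb R).$$
We have $\mathbb EN=(j/d)I$ and
$$\mathbb E(uu^T\otimes uu^T)=\frac{I+\Sigma+\Omega}{d(d+2)},\qquad\Sigma=\sum_{p,q}E_{pq}\otimes E_{qp},\quad\Omega=\sum_{p,q}E_{pq}\otimes E_{pq}.$$
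Here $\Sigma$ exchanges the two factors, so $\Sigma\preceq I$. To control $\Omega$, put $L_{pq}=\sum_a(E_{pq}-E_{qp})_a$ and expand:
$$0\preceq\sum_{p<q}L_{pq}^TL_{pq}=j(d-1)I+\sum_{a\ne a'}(\Sigma-\Omega)_{aa'}.$$
It follows that
$$\mathbb EN^2\preceq\Big(\frac jd+\frac{3j^2+jd}{d^2}\Big)I=\frac jd\Big(2+\frac{3j}d\Big)I.$$
The choice $\lambda=(2+3j/d)^{-1}$ proves (5).

The probability in the lemma equals $\mathbb Ef(X)^2-\mathbb Ef(X)f(\Psi(X))$. By (5) it is at least $D/5$, where $D=\sum_j\min\{1,j/d\}\,\mathbb Ef_j(X)^2$.

To bound $D$ we use the rotation argument of Kindler, Kirshner, and O'Donnell [12]. Put $\ell=\lfloor2\sqrt d\rfloor$ and $\phi=\pi/(2\ell)$. Then $\phi^2/2\le1/d$, so $1-\cos^j\phi\le\min\{1,j/d\}$. Let $X'$ be an independent copy of $X$, and let $X_k=X\cos k\phi+X'\sin k\phi$. For each $k$,
$$\Pr\big(f(X_k)\ne f(X_{k+1})\big)=2\sum_j(1-\cos^j\phi)\,\mathbb Ef_j(X)^2\le2D.$$
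Since $X_0$ and $X_\ell$ are independent, the union bound gives $2\gamma(F)(1-\gamma(F))\le2\ell D\le4\sqrt d\,D$. ∎

Now take $r$ independent copies $(u_k,g_k)$ of $(u,g)$, independent of $X$, with maps $\Psi_k$. Put
$$\mathcal U=\operatorname{span}\{u_k:k\le r\},\qquad\mathcal W=\operatorname{span}\{X^Tu_k,\ g_k:k\le r\},\qquad\Xi=|X|^2+\sum_k|g_k|^2.$$
By a fixed Gram–Schmidt procedure choose $U,W\in\mathbb R^{d\times2r}$ with orthonormal columns whose ranges contain $\mathcal U$ and $\mathcal W$. Since $\mathbb E\,\Xi\le2d^2$, Markov's inequality gives

$$\Pr(\Xi>d^4/4)\le8/d^2\le\theta.\tag{6}$$

It is essential below that $U$ and $W$ do not depend on the set $F$.

**Lemma 8.** *Let $F$ be a Borel set with $\gamma(F)\ge1/16$. With probability at least $1-2\theta$ there is a matrix $B\in\mathbb R^{2r\times2r}$ with $|B|\le d^2$ and $X+UBW^T\in F$.*

*Proof.* Define $F_0=F$ and $F_k=F_{k-1}\cup\Psi_k^{-1}(F_{k-1})$. By Lemma 7,
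$$\mathbb E\big[1-\gamma(F_k)\ \big|\ \Psi_1,\dots,\Psi_{k-1}\big]\le\big(1-\gamma(F_{k-1})\big)\Big(1-\frac1{160\sqrt d}\Big).$$
Hence $\Pr(X\notin F_r)\le\theta$. If $X\in F_r$, then applying to $X$ a suitable subsequence of $\Psi_r,\dots,\Psi_1$ produces a point $y\in F$.

Let $\mathcal A$ be the affine space $X+\operatorname{span}\{pq^T:p\in\mathcal U,\ q\in\mathcal W\}$. For $z\in\mathcal A$ we have $z^Tu_k\in\mathcal W$, and therefore $\Psi_k(z)=z+u_k(g_k-z^Tu_k)^T\in\mathcal A$. So $y=X+UBW^T$ for some $B$. Also $|\Psi_k(z)|^2\le|z|^2+|g_k|^2$, so $|y|^2\le\Xi$ and $|B|=|y-X|\le2\sqrt\Xi$. Now use (6). ∎

**5.2. Passing to integer matrices.** Let $\mathbb L=\mathbb Z^{d\times d}$, and let $\mu$ be the law of $\lfloor\sigma X\rceil$. Rounding the matrices in Lemma 8 creates an error of full rank, and a subset of $\mathbb L$ may have arithmetic structure at any scale. We handle the first difficulty by a random shift and the second by $s$ further directions of rank one.

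Let $Z$ be uniform in $\{0,\dots,Q-1\}^{d\times d}$, and let $\alpha_j,\beta_j$ ($1\le j\le s$) be uniform in $\{0,1\}^d$. These variables are independent of each other and of those in subsection 5.1. Let $\Lambda$ be the subgroup of $\mathbb L$ generated by the matrices $\alpha_j\beta_j^T$. For $F\subseteq\mathbb L$ define
$$F^+=\big\{x\in\mathbb L:\ \Pr\big((x+Z+\Lambda)\cap F=\emptyset\big)\le\theta\big\}.$$

**Lemma 9.** *If $\mu(F)\ge1/2$, then $\mu(F^+)\ge1/16$.*

*Proof.* We work in $\ell^2(\mathbb L)$, with norm $\|\cdot\|$. Put $w=\sqrt\mu$ and $f=1_Fw$, so that $\|f\|\le1$ and $\langle f,w\rangle\ge1/2$. Write $[t]$ for the distance from $t$ to $\mathbb Z$. For a frequency $\xi\in(\mathbb R/\mathbb Z)^{d\times d}$, put $[\xi]=\max_{p,p'}[\xi_{pp'}]$.

We select a scale by pigeonholing, as in Bourgain [5]. Let $a_i=1/(Qb^i)$. For some $0\le i<J$, the integral of $|\hat f|^2$ over $a_{i+1}<[\xi]\le a_i$ is at most $1/J\le\theta/300$. Let $f_0$ be the real function whose Fourier transform is the restriction of $\hat f$ to $[\xi]\le a_{i+1}$. Put $q=4/a_i$, and define the random operator
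$$Kf(x)=q^{-s}\sum_{t\in\{0,\dots,q-1\}^s}f\Big(x+Z+\sum_jt_j\alpha_j\beta_j^T\Big).$$
All shifts occurring here have entries in $[0,(1+4s)Qb^i]$. The Fourier multiplier $k(\xi)$ of $K$ satisfies
$$|k(\xi)|=\prod_{j=1}^s|D(\alpha_j^T\xi\beta_j)|,\qquad|D(t)|=\Big|\frac1q\sum_{l=0}^{q-1}e^{2\pi\mathrm i\,lt}\Big|\le\min\Big\{1,\frac1{2q[t]}\Big\}.$$

If $[\xi]\le a_{i+1}$, then $|k(\xi)-1|^2\le(2\pi d^2(1+4s)/b)^2\le\theta/300$.

If $[\xi]>a_i$, choose $p,p'$ with $[\xi_{pp'}]>a_i$. Fix all coordinates of $\alpha_j,\beta_j$ except the $p$th of $\alpha_j$ and the $p'$th of $\beta_j$. An alternating sum of the four remaining values of $\alpha_j^T\xi\beta_j$ equals $\xi_{pp'}$. So one of them is at distance at least $a_i/4$ from $\mathbb Z$, and there $|D|\le1/2$. Hence $\mathbb E|k(\xi)|^2\le(13/16)^s\le\theta/300$.

By Plancherel's theorem, the three frequency ranges together give

$$\mathbb E\|Kf-f_0\|^2\le\theta/100.\tag{7}$$

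For $x\notin F^+$ we have $Kf(x)=0$ with probability more than $\theta$. So (7) implies $\sum_{x\notin F^+}f_0(x)^2\le1/100$. Since $\|f_0\|\le1$, the Cauchy–Schwarz inequality gives
$$\langle f_0,w\rangle\le\tfrac1{10}+\sqrt{\mu(F^+)}.$$

On the other hand, every shift $z$ in $K$ has $|z|\le d(1+4s)Qb^{J-1}\le\sigma/b$. The $L^1$ distance between $\gamma$ and its translate by $z/\sigma$ is at most $|z|/\sigma$. Therefore
$$\|w(\cdot-z)-w\|^2\le\sum_x|\mu(x-z)-\mu(x)|\le1/b.$$
Thus $\langle Kf,w\rangle\ge\frac12-d^{-4}$ always. By (7), $\langle f_0,w\rangle\ge\frac12-d^{-4}-\frac1{10}$. Comparing the two estimates gives $\sqrt{\mu(F^+)}\ge1/4$. ∎

A *flat* is a triple $\varphi=(M,R,R')$ with $M\in\mathbb L$ and $R,R'\in\mathbb Z^{d\times\rho}$. Its set of points is
$$\langle\varphi\rangle=\{M+RBR'^T:B\in\mathbb Z^{\rho\times\rho}\}.$$

**Proposition 10.** *There is a nonempty multiset $\Phi$ of flats, all with $\det M\ne0$, such that $\log|\Phi|=O(\delta^{-1}d^2\log d)$ and the following hold.*

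(a) *If $F\subseteq\mathbb L$ and $\mu(F)\ge1/2$, then at most $8\theta|\Phi|$ members of $\Phi$ have no point in $F$.*

(b) *For each $M_0\in\mathbb L$, at most $|\Phi|/d^2$ members have $\det(M-M_0)=0$.*

*Proof.* Consider the random flat
$$M=\lfloor\sigma X\rceil+Z,\qquad R=\big(\lfloor\nu U\rceil,\alpha_1,\dots,\alpha_s\big),\qquad R'=\big(\lfloor\nu W\rceil,\beta_1,\dots,\beta_s\big).$$
Let $\mu(F)\ge1/2$. By Lemma 9, the set $\{y:\lfloor\sigma y\rceil\in F^+\}$ has Gaussian measure at least $1/16$. By Lemma 8, with probability at least $1-2\theta$ it contains a point $y=X+UBW^T$ with $|B|\le d^2$. Fix such an outcome of $X,U,W$ and such a $B$, and put
$$e=\lfloor\sigma X\rceil+\lfloor\nu U\rceil\lfloor\nu B\rceil\lfloor\nu W\rceil^T-\lfloor\sigma y\rceil\in\mathbb L.$$
Each entry of the triple product is a sum of $(2r)^2\le d^2$ terms. Rounding changes each term by at most
$$(\nu+\tfrac12)^2(\nu d^2+\tfrac12)-\nu^3d^2\le3d^2\nu^2.$$
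As $\sigma=\nu^3$, the entries of $e$ have absolute value at most $4d^4\nu^2$.

The matrix $e$ does not depend on $Z$ or $\Lambda$. The laws of $Z+e$ and $Z$ are at total variation distance at most $4d^6\nu^2/Q=4/d^2\le\theta$. Our flat contains $\lfloor\sigma y\rceil+e+Z+\Lambda$, and $\lfloor\sigma y\rceil\in F^+$. So the conditional probability that it misses $F$ is at most $2\theta$. The unconditional probability is at most $4\theta$.

For fixed $M_0$ and $X$, the determinant of $M-M_0$ is a nonzero polynomial of degree $d$ in $Z$. By the Schwartz–Zippel lemma it vanishes with probability at most $d/Q$.

It remains to make the distribution uniform. Call a flat *admissible* if $\det M\ne0$ and all entries of $M,R,R'$ have absolute value at most $b\sigma$. There are at most $N_0=(2b\sigma+1)^{3d^2}$ admissible flats. By (6), the random flat is admissible with probability at least $1-\theta-d/Q\ge3/4$. Put each admissible $\varphi$ into $\Phi$ with multiplicity $\lfloor4N_0\Pr(\varphi)\rfloor$. Then $2N_0\le|\Phi|\le4N_0$, so the proportion of $\Phi$ with any given property is at most twice its probability. This gives (a) and (b). Finally, $\log N_0=O(Jd^2\log d)$. ∎

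**5.3. The graph and its projections.** Let $H$ be the group of signed permutation matrices of order $d$, and put $h_0=|H|/d=2^d(d-1)!$ and $n_0=|\Phi|$. The measure $\mu$ is invariant under left multiplication by $H$. Moreover

$$\sum_{h\in H}hPh^T=h_0\operatorname{trace}(P)\,I\qquad(P\in\mathbb R^{d\times d}).\tag{8}$$

The graph $G$ has a vertex for each pair $(h,\varphi)\in H\times\Phi$, with point set $h\langle\varphi\rangle$. Two distinct vertices are adjacent if their point sets meet. We add $2h_0$ isolated vertices, whose only purpose is to remove a divisibility condition on $m$. Then $n=h_0(dn_0+2)$, which lies in the stated range.

*Proof of Theorem* 3. (a) Let $S_1,S_2$ be disjoint sets with no edge between them. Let $F_i$ be the union of the point sets of the vertices in $S_i\cap(H\times\Phi)$. Then $F_1\cap F_2=\emptyset$, so we may assume $\mu(F_1)\le1/2$. If $(h,\varphi)\in S_1$, then $\varphi$ has no point in $h^{-1}(\mathbb L\setminus F_1)$, a set of measure at least $1/2$. Applying Proposition 10(a) for each $h$ gives
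$$|S_1|\le8\theta|H|n_0+2h_0\le(8\theta+2/d)\,n<\delta n.$$

(b) We show that $m_3\ge(2\rho+4)n/d$ suffices. For $i=1,2$ write $m_i=h_0a_i+b_i$ with integers $a_i\ge0$ and $0\le b_i<h_0$, and put $k_i=\lceil a_i/n_0\rceil$. We have
$$\frac{a_1+a_2}{n_0}\le\frac{n-m_3}{h_0n_0}\le\Big(1-\frac{2\rho+4}d\Big)\Big(d+\frac2{n_0}\Big)\le d-2\rho-2,$$
so $k_1+k_2+2\rho\le d$. Choose integers $0\le a_{\varphi,i}\le k_i$ with $\sum_{\varphi\in\Phi}a_{\varphi,i}=a_i$.

Let $\mathcal E\subseteq\mathbb R^d$ be spanned by the first $k_1+\rho$ unit vectors. For $\varphi=(M,R,R')$ define
$$\mathcal L_\varphi=M(\mathcal E\cap\ker R'^T),\qquad\mathcal L'_\varphi=M\mathcal E+\operatorname{range}R.$$
Since $M$ is invertible, $\dim\mathcal L_\varphi\ge k_1$. Also $\dim\mathcal L'_\varphi\le k_1+2\rho\le d-k_2$. Every point $N=M+RBR'^T$ of the flat satisfies

$$\mathcal L_\varphi\subseteq N\mathcal E\subseteq\mathcal L'_\varphi.\tag{9}$$

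Let $P_{\varphi,1}$ be a projection of rank $a_{\varphi,1}$ with range in $\mathcal L_\varphi$. Let $P_{\varphi,2}$ be a projection of rank $a_{\varphi,2}$ with range orthogonal to $\mathcal L'_\varphi$. For $v=(h,\varphi)$ put
$$P_{v,1}=hP_{\varphi,1}h^T,\qquad P_{v,2}=hP_{\varphi,2}h^T,\qquad P_{v,3}=I-P_{v,1}-P_{v,2}.$$
By (9) the first two are orthogonal, so all three are projections. By (8), the sum of $P_{v,i}$ over $H\times\Phi$ is $h_0a_iI$ for $i=1,2$. Among the added vertices, let $b_1$ have $P_{v,1}=I$, let $b_2$ others have $P_{v,2}=I$, and let the rest have $P_{v,3}=I$. We obtain a quantum partition with sizes $m$.

If $v$ and $v'$ are adjacent, their point sets share a matrix $N$. By (9), the range of $P_{v,1}$ lies in $N\mathcal E$, and the range of $P_{v',2}$ is orthogonal to $N\mathcal E$. Hence $P_{v,1}P_{v',2}=0$.

(c) Suppose $(h,\varphi)$ and $(h',\varphi')$ are adjacent, where $\varphi,\varphi'$ have first components $M,M'$. Then $hM-h'M'$ has rank at most $2\rho<d$, so $\det(M'-h'^{-1}hM)=0$. For fixed $h,\varphi,h'$, Proposition 10(b) leaves at most $n_0/d^2$ choices of $\varphi'$. ∎

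## 6. Consequences for the vertex separator and the bandwidth problem

We first compare Theorems 2 and 3.

**Corollary 11.** *Fix $\eta\in(0,1)$. There is $c_\eta>0$ such that for every sufficiently large $d$ some graph has a quantum separator of dimension $d$ with $m_2-m_1\le1$ and $m_3\ge1$, while every set $S$ whose removal leaves components of size at most $(1+\eta)m_2$ satisfies*
$$|S|\ge c_\eta\,m_3\max\Big\{\sqrt d,\ \Big(\frac{\log n}{\log\log n}\Big)^{1/4}\Big\}.$$
*In particular, the order $\sqrt d$ in Theorem* 2(a) *is best possible.*

*Proof.* Apply Theorem 3 with $\delta=(1-\eta)/6$. Take $m_3=\lceil C\log(1/\delta)n/\sqrt d\,\rceil$ and split the rest evenly. Then $(1+\eta)m_2\le(1-3\delta)n$.

Suppose $|S|\le\delta n$. If some component of $G-S$ has at least $\delta n$ vertices, call it $S_1$. Otherwise let $S_1$ be a union of components with $\delta n\le|S_1|<2\delta n$. In both cases at least $\delta n$ vertices of $G-S$ lie outside $S_1$, contradicting Theorem 3(a). So $|S|>\delta n=\Omega_\eta(m_3\sqrt d)$. The bounds on $n$ give $\log d=O(\log\log n)$, and hence $d^2=\Omega_\eta(\log n/\log\log n)$. ∎

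We turn to the bandwidth $\sigma_\infty(G)$, the least possible maximum of the label differences along edges when the vertices are labelled $1,\dots,n$. For an unweighted graph, [19, Proposition 12] states that $OPT_{MC}\ge\alpha>0$ implies

$$\sigma_\infty(G)\ge\max\{m_3+1,\ m_3+\lceil\sqrt{2\alpha}\,\rceil-1\}.\tag{10}$$

**Corollary 12.** *There is a sequence of unweighted graphs with $n\to\infty$ and $\sigma_\infty(G)=(1-o(1))n$ with the following property. For every cone $\mathcal K\supseteq\mathcal{CS}_{3n}$ and every $m$ with $OPT_{\mathcal K}>0$, the bound* (10) *with $\alpha=\lceil OPT_{\mathcal K}\rceil$ is at most $n(\log n)^{-1/4+o(1)}$.*

*Proof.* Apply Theorem 3 with $\delta=1/\log d$ and $d\to\infty$. In every labelling an edge joins the first $\lceil\delta n\rceil$ vertices to the last $\lceil\delta n\rceil$. So $\sigma_\infty(G)\ge(1-2\delta)n-1$.

If $OPT_{\mathcal K}>0$, then Theorem 3(b) forces $m_3<Cn\log\log d/\sqrt d$. By Theorem 3(c), $2\alpha\le2|E|\le n^2/d^2$. The bound (10) is therefore $O(n\log\log d/\sqrt d)$. It remains to use $d\log2\le\log n\le Cd^2\log^2d$. ∎

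The corollary covers the positive semidefinite and doubly nonnegative cones used in [19]. It also covers every strengthening of them by inequalities valid on $\mathcal{CS}_{3n}$, however many are added.

**Remark 2.** On planar graphs the situation is quite different. Consider the $k\times k$ grid with $m_2\le2n/3$. Deleting a set that leaves components of size at most $5n/6$ requires $\Omega(k)$ vertices. So Theorem 2(b) with $\eta=1/4$ shows that $OPT_{CS}>0$ whenever $m_3\le ck$, for an absolute constant $c>0$. On square grids the relaxation thus gives the correct order of both the separator size and the bandwidth.

## 7. Conclusions

Over the completely positive semidefinite cone, the program of Povh and Rendl describes partitions by projections. Allowing a fixed imbalance $\eta\in(0,1)$, a quantum separator of dimension $d$ can be turned into an ordinary one at a worst-case cost of order exactly $\sqrt d$. The cost is bounded when a fixed minor is excluded. In general it is unbounded, and the relaxation can vanish with $m_3=o(n)$ on graphs in which no two sets of linear size can be separated at all.

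Our results concern the vanishing of the relaxation, and we make no claim that it can be computed efficiently. Two questions remain open. First, we have not determined the worst loss as a function of $n$: the exponent of $\log n$ lies between $1/4$ and $1/2$. Second, one can define a quantum bandwidth directly, by replacing the entries of a permutation matrix with projections. Corollary 12 treats one vector $m$ at a time, and does not decide whether this parameter can be $o(n)$ when the bandwidth is linear.

## References

[1] S. Arora, S. Rao, and U. Vazirani, *Expander flows, geometric embeddings and graph partitioning*, J. ACM, 56 (2009), article 5.

[2] A. Atserias, L. Mančinska, D. E. Roberson, R. Šámal, S. Severini, and A. Varvitsiotis, *Quantum and non-signalling graph isomorphisms*, J. Combin. Theory Ser. B, 136 (2019), pp. 289–328.

[3] D. Banakh, L. Ciardo, M. Kozik, and J. Tułowiecki, *Classical simulation of quantum CSP strategies*, in Proceedings of LICS, 2025.

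[4] B. Barak and D. Steurer, *Proofs, Beliefs, and Algorithms through the Lens of Sum-of-Squares*, lecture notes, 2016.

[5] J. Bourgain, *A Szemerédi type theorem for sets of positive density in $\mathbb R^k$*, Israel J. Math., 54 (1986), pp. 307–316.

[6] L. Ciardo, *On the quantum chromatic gap*, arXiv:2503.23207, 2025.

[7] E. R. van Dam and R. Sotirov, *On bounding the bandwidth of graphs with symmetry*, INFORMS J. Comput., 27 (2015), pp. 75–88.

[8] J. Fakcharoenphol and K. Talwar, *An improved decomposition theorem for graphs excluding a fixed minor*, in Proceedings of APPROX, 2003, pp. 36–46.

[9] U. Feige, M. Hajiaghayi, and J. R. Lee, *Improved approximation algorithms for minimum weight vertex separators*, SIAM J. Comput., 38 (2008), pp. 629–657.

[10] C. Helmberg, F. Rendl, B. Mohar, and S. Poljak, *A spectral approach to bandwidth and separator problems in graphs*, Linear and Multilinear Algebra, 39 (1995), pp. 73–90.

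[11] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, 1997.

[12] G. Kindler, N. Kirshner, and R. O'Donnell, *Gaussian noise sensitivity and Fourier tails*, Israel J. Math., 225 (2018), pp. 71–109.

[13] B. Klartag and O. Regev, *Quantum one-way communication can be exponentially stronger than classical communication*, in Proceedings of STOC, 2011, pp. 31–40.

[14] P. Klein, S. A. Plotkin, and S. Rao, *Excluded minors, network decomposition, and multicommodity flow*, in Proceedings of STOC, 1993, pp. 682–690.

[15] M. Laurent and T. Piovesan, *Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone*, SIAM J. Optim., 25 (2015), pp. 2461–2493.

[16] X. Li, T. K. Pong, H. Sun, and H. Wolkowicz, *A strictly contractive Peaceman–Rachford splitting method for the doubly nonnegative relaxation of the minimum cut problem*, Comput. Optim. Appl., 78 (2021), pp. 853–891.

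[17] L. Mančinska and D. E. Roberson, *Quantum homomorphisms*, J. Combin. Theory Ser. B, 118 (2016), pp. 228–267.

[18] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, *Noise stability of functions with low influences: Invariance and optimality*, Ann. of Math., 171 (2010), pp. 295–341.

[19] J. Povh and F. Rendl, *A copositive programming approach to graph partitioning*, SIAM J. Optim., 18 (2007), pp. 223–241.

[20] Y. Rabinovich, *On average distortion of embedding metrics into the line*, Discrete Comput. Geom., 39 (2008), pp. 720–733.

[21] F. Rendl and R. Sotirov, *The min-cut and vertex separator problem*, Comput. Optim. Appl., 69 (2018), pp. 159–187.
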